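# Oracle Estimation of Common Trends in Large Factor Models Observed at Non-Synchronized Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies large Gaussian factor models in which the factors are $I(1)$ and not cointegrated, the idiosyncratic components are $I(1)$, and each of the $n$ series has its own observation calendar. Every series must be observed at least once in each of $N$ consecutive periods of equal length, but two series need never share a date and data need not be missing at random. We construct a polynomial-time estimator of the factor changes which, up to a rotation, is asymptotically equivalent to the random-walk Kalman smoother run with the true loadings and long-run variances. The condition is $N/(\sqrt n\,(K\log n)^{3/2})\to\infty$, where $K$ measures the confounding of loadings with calendars and is bounded or logarithmic in standard cases. The estimator is rate optimal, and it is efficient when all components are independent random walks. If $N=o(\sqrt n)$, there are calendars on which no estimator attains the rate of the smoother. We also obtain explicit rates for common components and for randomly missing data.

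## 1 Introduction

Large factor models are often applied to series recorded at different frequencies and on different days. In macroeconomics these series also tend to have stochastic trends of their own, besides the common ones. The two features interact badly. Idiosyncratic trends invalidate principal components (PC) in levels, while first differences are unavailable for a series that is not recorded at consecutive dates.

Barigozzi and Luciani (2019) propose the Kalman smoother (KS) for non-stationary factor models. The first practical advantage they list is its treatment of missing and non-synchronized data, and they regard idiosyncratic unit roots as the empirically relevant case. Their theorem, however, is for a balanced panel with stationary idiosyncratic components. It leaves open whether the accuracy of the KS on an irregular, integrated panel can be attained when the loadings are unknown.

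In this paper, we answer this question for Gaussian models with non-cointegrated $I(1)$ factors, loaded without lags, in which all idiosyncratic components are $I(1)$. Suppose that each series is recorded at least once a "year" for $N$ consecutive years, and leave the calendars otherwise unrestricted. We obtain three main results.

First, if $N$ exceeds $\sqrt n\,(K\log n)^{3/2}$ by a diverging factor, a feasible estimator matches, to first order and up to a rotation, the random-walk KS with known parameters. This holds for any linear functional of the factor changes, from one period to the whole sample. The constant $K$ is defined in (3). For example, it is bounded for all calendars if there is one factor with loadings bounded away from zero. Second, the order $\sqrt n$ is necessary, already when half of the series are recorded at even dates and half at odd dates. Third, if each entry is observed independently with probability $p$, and the sample length $T$ is such that $Tp/(\sqrt n\log^4(nT))\to\infty$, we find the optimal rate at every horizon in the model without linear trends. One-period factor changes are then consistently estimable if and only if $p\sqrt{n\log n}\to\infty$.

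Estimation rests on the fact that the lowest-frequency transforms of an integrated series hardly depend on the dates at which it is sampled. These transforms form a small panel which is asymptotically indistinguishable from a balanced one. From it we compute many independent, noisy estimates of the loadings, all expressed in the same rotation. We then solve the smoothing equations iteratively, using new estimates at every iteration.

Idiosyncratic unit roots are treated by Bai and Ng (2004) and Barigozzi, Lippi and Luciani (2021), who apply PC to balanced differenced data. Bańbura and Modugno (2014) and Barigozzi and Trapin (2025) give EM algorithms for general missing patterns. Distribution theory for incomplete stationary panels relies on a fully observed block (Bai and Ng, 2021; Cahan, Bai and Ng, 2023), on many common dates for each pair of series (Xiong and Pelger, 2023), or on random missingness (Jin, Miao and Su, 2021). Chen, Xi and Yu (2024) allow arbitrary patterns for additive and rank-one matrices, and their bounds are governed by the connectivity of the graph linking units to dates. In our setting that graph may have $n$ separate components.

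The closest work is Kong, Liu and Wu (2025), who recover low-rank increments from asynchronous prices by nuclear norm minimization. They allow stochastic volatility, and obtain a rate for the completed matrix through a restricted isometry property of the sampling operator. We need no isometry, and we obtain the optimal error for each functional, with the exact constant in the random-walk case. To our knowledge, neither this equivalence nor its threshold was known.

Several ingredients come from earlier work. The insensitivity of low Fourier frequencies to asynchronous sampling underlies Malliavin and Mancino (2002); see also Chen (2019) and, for low-frequency transforms in macroeconomics, Müller and Watson (2008). Related equivalences of Gaussian experiments in fixed dimension are in Reiß (2011) and Bibinger et al. (2014). Regression on cross-sectional averages follows Pesaran (2006) and Fan and Liao (2022). The use of independent data at each iteration adapts the golfing scheme of Gross (2011).

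Section 2 gives the model. Section 3 presents the estimator, the equivalence result and the lower bound. Section 4 derives explicit rates, and Section 5 concludes. Proofs are in the Appendices.

## 2 Model and assumptions

For $i=1,\dots,n$ and $t=0,\dots,T$, let
$$x_{it}=\alpha_i+\beta_it+\lambda_i'f_t+\xi_{it},\tag{1}$$
where the dimension $q$ of $f_t$ is fixed and known. The common component is $\chi_{it}=\lambda_i'f_t$. The intercepts are unknown. The slopes are unknown on a given set $\mathcal I_b$, which may contain all series, and are zero elsewhere. Write $u_t=\Delta f_t$, $e_{it}=\Delta\xi_{it}$, $U=(u_1\cdots u_T)'$, $e_i=(e_{i1}\cdots e_{iT})'$ and $\Lambda=(\lambda_1\cdots\lambda_n)'$.

We use $\langle A,Z\rangle=\operatorname{tr}(A'Z)$, the associated norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_{op}$. Limits are for $n\to\infty$. The sample size, calendars and parameters may all depend on $n$, while the positive constants $c,C$ do not.

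**Assumption 1.** *(a) $\{u_t\}$ and $\{(e_{1t},\dots,e_{nt})\}$ are independent, zero-mean, stationary Gaussian processes; (b) the autocovariances $\Gamma(k)$ of the stacked $(q+n)$-vector satisfy $\sum_k(1+|k|)\|\Gamma(k)\|_{op}\le C$ and $\sum_k\Gamma(k)e^{-\mathrm ik\omega}\succeq cI$ for all $\omega$; (c) $\sum_k\Gamma(k)=\operatorname{diag}(I_q,\Omega)$; (d) $\max_i\|\lambda_i\|\le C$ and $\Lambda'\Lambda\succeq cnI_q$.*

Let $\sigma_i^2=\Omega_{ii}$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. We call the model *exact* if $\Omega=\Sigma$ and $\Gamma(k)=0$ for $k\ne0$, so that all components are independent random walks.

A *record* of series $i$ is a number $\sum_t\mu(t)x_{it}$, where $\mu$ is a known probability distribution on $\{0,\dots,T\}$. This covers values at single dates and time averages. The *calendar* of a series is the set of distributions for which its record is observed.

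**Assumption 2.** *(a) The calendars are non-random; (b) there are $N$ blocks $\mathcal T_j=\{t_0+(j-1)h,\dots,t_0+jh-1\}\subset\{0,\dots,T\}$, $j=1,\dots,N$, such that every series has, for every $j$, a record supported in $\mathcal T_j$.*

By Assumption 1(b) the factors are not cointegrated and every idiosyncratic component is $I(1)$. Serial correlation, weak cross-correlation and local levels are allowed. Part (c) is a normalization. Assumption 2 places no bound on $h$ and no restriction outside the blocks, so series may start late or end early.

The difference of the records defined by $\mu_2$ and $\mu_1$ is $\psi'\Delta x_i$, where $\psi(t)=\mu_2\{t,\dots,T\}-\mu_1\{t,\dots,T\}$. Let $\mathcal S_i\subset\mathbb R^T$ be the span of these vectors, intersected with the zero-sum vectors if $i\in\mathcal I_b$. Let $P_i$ be the orthogonal projection on $\mathcal S_i$. The part of the data that is invariant to intercepts and slopes is
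$$y_i=P_i\Delta x_i=P_i(U\lambda_i+e_i),\qquad i=1,\dots,n.\tag{2}$$
By an estimator we mean a function of $y=(y_1\cdots y_n)$. Since $f_0$ is absorbed by the intercepts, our targets are the functionals $\langle A,U\rangle$ with $A\in\mathbb R^{T\times q}$. These include the coordinates of $f_t-f_s$ for all $s,t$.

Finally, let $K\ge1$ be such that
$$\|Z\|^2+\sum_i\|P_iZ\|^2\le K\Big(\|Z\|^2+\sum_i\|P_iZ\lambda_i\|^2\Big)\quad\text{for all }Z\in\mathbb R^{T\times q}.\tag{3}$$
This constant is large if, for instance, a factor is loaded only by the least frequent series. One can always take $K=n+1$, and there are three leading cases in which it is much smaller.

- If $q=1$ and $|\lambda_i|\ge c$, then $K$ is bounded for all calendars.
- If the series form groups with a common $P_i$, and the average of $\lambda_i\lambda_i'$ in each group is at least $cI_q$, then $K$ is bounded.
- If either the loadings or the calendars are drawn i.i.d., as specified in Lemma 3, then $K\le C\log(nT)$ with probability tending to one.

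## 3 Estimation and asymptotic properties

Define an operator $G$ on $T\times q$ matrices, a smoother, and a quadratic form by
$$GZ=Z+\sum_i\sigma_i^{-2}P_iZ\lambda_i\lambda_i',\qquad U^{KS}=G^{-1}\sum_i\sigma_i^{-2}y_i\lambda_i',\qquad v(A)=\langle A,G^{-1}A\rangle.\tag{4}$$
In the exact model $U^{KS}=\mathrm E[U\mid y]$, and $v(A)$ is the mean squared error of $\langle A,U^{KS}\rangle$. Thus $U^{KS}$ is the KS with true parameters, diffuse intercepts and slopes, and all idiosyncratic components as states. Otherwise it is the KS of the working model that ignores serial and cross-sectional correlation.

Suppose that the loadings of two groups with different calendars are estimated on scales that differ by a fraction $\delta$. Their estimates of $f_T-f_0$ then differ by about $\delta\sqrt T$, whereas the error of the KS can be of order $\sqrt{T/n}$. So the scales have to be aligned to within $o(n^{-1/2})$, although each series may have only about $N\ll n$ observations.

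Choose integers $M,L$ and set $m=4ML$. Let $\Phi$ be the $T\times m$ matrix with columns
$$\phi_k(t)=\sqrt{\frac{2}{Nh}}\,\sin\frac{2\pi k(t-t_0)}{Nh}\;\mathbf 1\{t_0<t<t_0+Nh\},\qquad k=1,\dots,m.$$
They are orthonormal if $m<Nh/2$. Let $X=\Phi'y$, and split its rows into two blocks $X_a,X_b$ of $ML$ rows and $2L$ blocks $X_1,\dots,X_{2L}$ of $M$ rows. Let $Q_i$ project on the vectors of $\mathcal S_i$ orthogonal to $\Phi$, and let $B=(I+\sum_iQ_i)^{-1}$. Estimation has four steps.

*Step 1.* Let $\widehat F$ be $\sqrt{ML}$ times the $q$ leading left singular vectors of $X_a$. Let $\widehat\Lambda=X_a'\widehat F/(ML)$, and let $\widehat\sigma_i^2$ be the mean square of column $i$ of $X_a-\widehat F\widehat\Lambda'$. With $\widehat\Sigma=\operatorname{diag}(\widehat\sigma_i^2)$, set
$$w_i=\widehat\sigma_i^{-2},\qquad \gamma=\big(2+\max_iw_i\|\widehat\lambda_i\|^2\big)^{-1},\qquad W_a=\widehat\Sigma^{-1}\widehat\Lambda(\widehat\Lambda'\widehat\Sigma^{-1}\widehat\Lambda)^{-1}.$$
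Compute $W_b$ in the same way from $X_b$.

*Step 2.* For $j=1,\dots,2L$, let $F_j=X_jW_a$ and $\Lambda^{(j)}=X_j'F_j(F_j'F_j)^{-1}$. Denote the rows of $\Lambda^{(j)}$ by $\ell_{i,j}'$.

*Step 3.* Set $U_{L+1}=0$ and, for $k=L,\dots,1$,
$$U_k=U_{k+1}+\gamma B\Big\{\sum_iw_iQ_i\big(y_i-U_{k+1}\ell_{i,2k}\big)\ell_{i,2k-1}'-U_{k+1}\Big\}.\tag{5}$$

*Step 4.* Form the $m\times q$ matrix $\widetilde F$ by multiplying the rows of $X$ outside $X_a$ by $W_a$, and the rows of $X_a$ by $W_b(\Lambda^{(1)\prime}W_b)^{-1}$. The estimator is
$$\widehat U=U_1+\Phi\widetilde F.$$
If an inverse does not exist, set $\widehat U=0$.

The rotation is $H=\Lambda'W_a$, and it is the same for all functionals. Let $\widehat v$ be defined by (4) with $\widehat\lambda_i,\widehat\sigma_i^2$ in place of $\lambda_i,\sigma_i^2$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\frac{N}{\sqrt n\,(K\log n)^{3/2}}\to\infty.\tag{6}$$
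*Choose $M\to\infty$ and $L$ such that $L/(K\log n)\to\infty$ and $n(ML)^3/N^2\to0$. Below, $A$ denotes a non-random, non-zero $T\times q$ matrix, which may depend on $n$.*

*(a) $H'H\to_pI_q$, and for every sequence of finite sets $\mathcal A$ of such matrices,*
$$\sum_{A\in\mathcal A}\langle A,\widehat UH^{-1}-U^{KS}\rangle^2=o_p\Big(\sum_{A\in\mathcal A}v(A)\Big).\tag{7}$$

*(b) $\langle A,\widehat UH^{-1}-U\rangle=O_p(\sqrt{v(A)})$. Conversely, there is $c_1>0$ such that every estimator $\widehat g$, even one using all the true parameters, satisfies*
$$\mathrm P\big(|\widehat g-\langle A,U\rangle|\ge z\sqrt{c_1v(A)}\big)\ge\mathrm P(|\mathcal N(0,1)|\ge z),\qquad z>0.$$

*(c) In the exact model one can take $c_1=1$, and $\langle A,\widehat UH^{-1}-U\rangle/\sqrt{v(A)}\to_d\mathcal N(0,1)$. If also $K=o(n)$, then $\langle A,\widehat U-UH\rangle/\sqrt{\widehat v(A)}\to_d\mathcal N(0,1)$.*

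If $r_n$ is the ratio in (6), an admissible choice is $M=\lceil r_n^{1/6}\rceil$ and $L=\lceil r_n^{1/6}K\log n\rceil$. For a balanced panel $N=T+1$ and $K$ is bounded. Up to a logarithm, (6) is then the condition $\sqrt n/T\to0$ under which Bai (2003) derives the distribution of PC factors. Proposition 1 shows that the same count of periods suffices without any synchronization.

For general calendars the order $\sqrt n$ cannot be lowered.

**Proposition 2.** *Consider the exact model with $q=1$, $\sigma_i^2=1$, $\mathcal I_b=\emptyset$, $n$ even, $N\ge2$ and $T=2N-1$. Half of the series have $\lambda_i=1$ and are recorded at even dates. The others have $\lambda_i=1+\tau$ and are recorded at odd dates. Let $d_0=f_{T-1}-f_0$ and $d_1=f_T-f_1$. There is an absolute constant $c>0$ such that all estimators satisfy*
$$\max_{\tau\in\{0,\,1/(10N)\}}\mathrm P_\tau\Big(\inf_{H\ne0}\max_{j=0,1}|\widehat d_j/H-d_j|\ge\frac c{\sqrt N}\Big)\ge\frac14 .$$

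Here Assumptions 1 and 2 hold with $h=2$ and $K=1$. The group averages show that the KS has mean squared error at most $4N/n$ for each $d_j$. Hence, if $N=o(\sqrt n)$, no estimator attains its rate at both parameter values, whatever rotation is allowed. The obstruction is due to asynchrony. If all series were recorded at even dates, their average would estimate $(1+\tau/2)d_0$ at the rate of the KS for any $N$.

We close with two remarks on Assumption 1. First, if some idiosyncratic components are stationary, the lower spectral bound can be restored by adding independent artificial random walks to the records. The upper bound in part (b) then holds for the modified panel without knowing which components are $I(1)$, although it need not be optimal for the original panel.

Second, no result valid for all calendars can cover stationary factors. Add to the design of Proposition 2 a term $b_ig_t$, with $g_t$ Gaussian white noise. Reversing the signs of $b_i$ in the odd group and of $g_t$ at odd dates changes neither the data nor the law of $g$. So the sign of $g_tg_{t+1}$ cannot be recovered, however large $n$ and $T$ are.

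## 4 Common components, asynchronous dates, randomly missing data

For $a\in\mathbb R^T$ let $v[a]=\sum_{l=1}^qv(a\iota_l')$, where the $\iota_l$ are the coordinate vectors of $\mathbb R^q$. Let $v_{st}=v[\mathbf 1_{(s,t]}]$, which is the benchmark risk for $f_t-f_s$. Let $N_i=\dim\mathcal S_i$, and let $\bar v_i$ be the average of $v[a]$ over an orthonormal basis of $\mathcal S_i$.

We estimate $\Delta\chi_i=U\lambda_i$ by $\Delta\widehat\chi_i=\widehat U(\widehat U'P_i\widehat U)^{-1}\widehat U'y_i$, which involves no rotation.

**Proposition 3.** *Let the conditions of Proposition 1 hold.*

*(a) For any series with $\bar v_i\to0$, and any $s<t$,*
$$(\widehat\chi_{it}-\widehat\chi_{is})-(\chi_{it}-\chi_{is})=O_p\Big(\sqrt{v_{st}+(t-s)(N_i^{-1}+\bar v_i)}\Big),$$
$$N_i^{-1}\|P_i(\Delta\widehat\chi_i-\Delta\chi_i)\|^2=O_p(N_i^{-1}+\bar v_i).$$

*(b) Suppose that $\mathcal I_b=\emptyset$, $T\le CNh$, and the records of each series are values at single dates at least $ch$ apart. Then $n^{-1}\sum_i\bar v_i\le CK/\sqrt n$.*

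The second loss in (a) measures the error in the changes of $\chi_{it}$ between the series' own records, relative to their size. For bounded $K$ and the calendars in (b), these changes are therefore $\min(n^{1/4},\sqrt N)$-consistent for all but an arbitrarily small fraction of the series, however the dates are staggered.

For random calendars the benchmark can be evaluated at all horizons. We write $a\asymp_pb$ if $a/b$ and $b/a$ are both $O_p(1)$.

**Proposition 4.** *Let Assumption 1 hold with $\mathcal I_b=\emptyset$. Let each $x_{it}$ be observed with probability $p\in(0,1]$, independently across entries and of the data, and let $Tp/(\sqrt n\log^4(nT))\to\infty$. Then Proposition 1 applies, conditionally on a set of calendars whose probability tends to one. Moreover, with $k=t-s\ge1$,*
$$v_{st}\asymp_p\frac kn+\begin{cases}\dfrac1{np^2\log(e/p)},&p\sqrt{n\log n}\ge1,\\[3mm]\min\Big(k,\dfrac1{p\sqrt{n\log n}}\Big),&p\sqrt{n\log n}<1.\end{cases}\tag{8}$$

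By Proposition 1(b), (8) is the optimal squared rate. Our estimator of $\Delta f_t$ is thus consistent if $p\sqrt{n\log n}\to\infty$, and otherwise consistency is impossible even with known parameters. With known loadings and white-noise idiosyncratic components, $np\to\infty$ would suffice. So idiosyncratic trends make missing data much more costly at short horizons. At long horizons the term $k/n$ dominates, and this is the rate of a complete panel.

## 5 Concluding remarks

This paper shows that common trends can be estimated from series that are never observed together. Under Assumptions 1 and 2 and condition (6), unknown loadings and variances have no first-order cost. For bounded $K$, the required number of periods is $\sqrt n$ up to a factor $(\log n)^{3/2}$.

The results are asymptotic and concern the estimator of Section 3. Whether the EM algorithm shares them remains open. So do the need for the logarithmic factor and the case of lagged loadings.

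## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72.

Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *JASA* 116.

Bańbura, M. and M. Modugno (2014). Maximum likelihood estimation of factor models on datasets with arbitrary pattern of missing data. *J. Applied Econometrics* 29.

Barigozzi, M., M. Lippi and M. Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with I(1) cointegrated factors. *J. Econometrics* 221.

Barigozzi, M. and M. Luciani (2019). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.

Barigozzi, M. and L. Trapin (2025). Quasi maximum likelihood estimation of high-dimensional approximate dynamic matrix factor models via the EM algorithm. arXiv:2502.04112.

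Bibinger, M., N. Hautsch, P. Malec and M. Reiß (2014). Estimating the quadratic covariation matrix from noisy observations. *Ann. Statist.* 42.

Cahan, E., J. Bai and S. Ng (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. *J. Econometrics* 233.

Chen, R. Y. (2019). The Fourier transform method for volatility functional inference by asynchronous observations. arXiv:1911.02205.

Chen, Y., X. Xi and C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57.

Jin, S., K. Miao and L. Su (2021). On factor models with random missing: EM estimation, inference, and cross validation. *J. Econometrics* 222.

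Kong, X., C. Liu and B. Wu (2025). Data synchronization at high frequencies. arXiv:2507.12220.

Malliavin, P. and M. E. Mancino (2002). Fourier series method for measurement of multivariate volatilities. *Finance and Stochastics* 6.

Müller, U. K. and M. W. Watson (2008). Testing models of low-frequency variability. *Econometrica* 76.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Xiong, R. and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *J. Econometrics* 233.

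## Appendix A Auxiliary results

For $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in\mathbb R^T$, define
$$\mathcal R(\theta;A)=\Big\|A-\sum_i\theta_i\lambda_i'\Big\|^2+\sum_i\sigma_i^2\|\theta_i\|^2,\qquad\|\theta\|_*^2=\mathcal R(\theta;0).$$
By Assumption 1(b), the covariance matrix of $(U,e_1,\dots,e_n)$ lies between $cI$ and $CI$. Hence, if $\theta_i\in\mathcal S_i$ for all $i$,
$$c\,\mathcal R(\theta;A)\le\operatorname{Var}\Big(\langle A,U\rangle-\sum_i\theta_i'y_i\Big)\le C\,\mathcal R(\theta;A).\tag{A1}$$
In the exact model the variance equals $\mathcal R(\theta;A)$. Also, $G\preceq CnI$ gives
$$v(A)\ge c\|A\|^2/n.\tag{A2}$$

The first lemma is algebraic and holds for any projections, loadings and positive variances.

**Lemma 1.** *Over $\theta_i\in\operatorname{col}(P_i)$, the minimum of $\mathcal R(\theta;A)$ is $v(A)$. It is attained at $\theta_i^*=\sigma_i^{-2}P_i(G^{-1}A)\lambda_i$, and $\langle A,U^{KS}\rangle=\sum_i\theta_i^{*\prime}y_i$. For all such $\theta$ and all $Z$,*
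$$\mathcal R(\theta;A)-v(A)=\|\theta-\theta^*\|_*^2\le\Big\|A-\sum_i\theta_i\lambda_i'-Z\Big\|^2+\sum_i\sigma_i^2\|\theta_i-\sigma_i^{-2}P_iZ\lambda_i\|^2.\tag{A3}$$

*Proof.* The right side expands to $\mathcal R(\theta;A)-2\langle A,Z\rangle+\langle Z,GZ\rangle$. Its minimum over $Z$ is $\mathcal R(\theta;A)-v(A)$, attained at $Z=G^{-1}A$. At this point $A-Z=\sum_i\theta_i^*\lambda_i'$, so the right side equals $\|\theta-\theta^*\|_*^2$. The formula for $\langle A,U^{KS}\rangle$ holds because $G$ is self-adjoint. $\square$

Let $\Pi=\Phi\Phi'$, $P_i^\circ=Q_i+\Pi$ and $\eta=27m^{3/2}/N$. Under the conditions of Proposition 1, $\sqrt n\,\eta\to0$. Let $S_l$ be the $T\times T$ matrix with ones in positions $(t,t-l)$ and zeros elsewhere.

**Lemma 2.** *Under Assumption 2, if $\eta<1$, then $\|(I-P_i)\Phi\|\le\eta$, $\|P_i-P_i^\circ\|_{op}\le\eta$ and $\|S_l\Phi-\Phi\|\le|l|\eta$.*

*Proof.* As a function on $\mathbb R$, $\phi_k$ is Lipschitz with constant $b=2\sqrt2\pi k(Nh)^{-3/2}$. Choose a record $\mu_j$ of series $i$ in each block, and let $\psi_j$ correspond to the difference of records $j+1$ and $j$. Then $\psi_j\ge0$ is supported in $\mathcal T_j\cup\mathcal T_{j+1}$. The sum $\psi=\sum_{j<N}\psi_j$ takes values in $[0,1]$ and equals one on $\mathcal T_2,\dots,\mathcal T_{N-1}$.

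Put $g=\sum_{j<N}\phi_k(t_0+jh)\psi_j$. Since $|\phi_k|\le bh$ on $\mathcal T_1\cup\mathcal T_N$,
$$|\phi_k(t)-g(t)|\le\sum_j\psi_j(t)|\phi_k(t)-\phi_k(t_0+jh)|+(1-\psi(t))|\phi_k(t)|\le bh,$$
and both functions vanish outside the blocks. As $\phi_k$ sums to zero, $|\mathbf 1'g|\le bh\cdot Nh$, while $\mathbf 1'\psi\ge Nh/2$. The zero-sum vector $g-(\mathbf 1'g/\mathbf 1'\psi)\psi\in\mathcal S_i$ is therefore within $3bh\sqrt{Nh}\le27k/N$ of $\phi_k$. Summing squares over $k$ gives the first bound.

Next, $P_i-Q_i$ is the projection on $\operatorname{col}(P_i\Phi)$, which has dimension $m$. Two orthogonal projections $P,\Pi$ of equal rank satisfy $\|P-\Pi\|_{op}=\|(I-P)\Pi\|_{op}$. Since $Q_i\Phi=0$, the second bound follows from the first. The third follows from $\|S_l\phi_k-\phi_k\|\le|l|b\sqrt{Nh}$. $\square$

**Lemma 3.** *Suppose that either (i) the $P_i$ are i.i.d. and the loadings are fixed and satisfy Assumption 1(d), or (ii) the $P_i$ are fixed and the $\lambda_i$ are i.i.d. and bounded, with $\mathrm E\lambda_i\lambda_i'\succeq cI_q$. Then (3) holds with $K=C\log(nT)$ with probability tending to one.*

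*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Take independent positive semidefinite $d\times d$ matrices of spectral norm at most $r$, whose sum has mean $I$. Then all eigenvalues of the sum lie in $[1/2,2]$ with probability at least $1-2de^{-1/(8r)}$.

Let $Y$ be $\sum_iP_i$ or $\sum_i\lambda_i\lambda_i'\otimes P_i$, and let $z=C\log(nT)$ with $C$ large. Split $zI$ into non-random summands of norm at most one, and conjugate all summands by $(\mathrm EY+zI)^{-1/2}$. With probability tending to one,
$$\tfrac12(\mathrm EY+zI)\preceq Y+zI\preceq2(\mathrm EY+zI).$$
In both cases $\mathrm E\sum_i\lambda_i\lambda_i'\otimes P_i\succeq cI_q\otimes\mathrm E\sum_iP_i$, and (3) follows. $\square$

**Lemma 4.** *Consider (5) with non-random $w_i\in[c,C]$ and $\gamma\in[c,1]$. Suppose that the $\Lambda^{(j)}$ are independent, that they have a common mean $\widetilde\Lambda$ with bounded rows $\widetilde\lambda_i'$, and that $\operatorname{Var}(\operatorname{vec}\Lambda^{(j)})\preceq CM^{-1}I$. Define $\widetilde G,\widetilde{\mathcal R}$ with $(Q_i,\widetilde\lambda_i,w_i^{-1})$ in place of $(P_i,\lambda_i,\sigma_i^2)$, and suppose that*
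$$\gamma\widetilde G\preceq B^{-1}\preceq\widetilde K\widetilde G,\tag{A4}$$
*where $B$ acts by left multiplication. Then $\langle A,U_1\rangle=\sum_i\widehat\theta_i'y_i$, where $\widehat\theta_i\in\operatorname{col}(Q_i)$ is a function of $A$ and the $\Lambda^{(j)}$. For $M$ large enough,*
$$\mathrm E\,\widetilde{\mathcal R}(\widehat\theta;A)\le\langle A,\widetilde G^{-1}A\rangle\big(1+CM^{-1}+Cne^{-\gamma L/(2\widetilde K)}\big).$$

*Proof.* Set $R_1=A$ and, for $k=1,\dots,L$,
$$Z_k=\gamma BR_k,\qquad\theta_{ik}=w_iQ_iZ_k\ell_{i,2k-1},\qquad R_{k+1}=R_k-Z_k-\sum_i\theta_{ik}\ell_{i,2k}'.$$
By (5), $\langle R_k,U_k\rangle=\langle R_{k+1},U_{k+1}\rangle+\sum_i\theta_{ik}'y_i$. The representation therefore holds with $\widehat\theta_i=\sum_k\theta_{ik}$.

Write $\delta_{i,j}=\ell_{i,j}-\widetilde\lambda_i$ and
$$\vartheta_{ik}=w_iQ_iZ_k\delta_{i,2k-1},\qquad D_k=\sum_i\vartheta_{ik}\widetilde\lambda_i',\qquad\bar D_k=\sum_i\theta_{ik}\delta_{i,2k}'.$$
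Then $R_{k+1}=R_k-\widetilde GZ_k-D_k-\bar D_k$. Let $\mathrm E_k$ denote expectation given $\Lambda^{(1)},\dots,\Lambda^{(2k-2)}$, which determine $R_k$. The three noise terms have $\mathrm E_k$-mean zero.

Put $a_k=\langle R_k,\widetilde G^{-1}R_k\rangle$ and $b_k=\langle R_k,BR_k\rangle$. Note that
$$\sum_i\|Q_iZ_k\|^2\le\langle Z_k,B^{-1}Z_k\rangle=\gamma^2b_k.$$
A centred vector $\delta$ with covariance at most $\epsilon I$ satisfies $\mathrm E\|\sum_l\delta_lY_l\|^2\le\epsilon\sum_l\|Y_l\|^2$ for fixed matrices $Y_l$. Apply this to the three noise terms, conditioning also on $\Lambda^{(2k-1)}$ in the case of $\bar D_k$. We obtain
$$\mathrm E_k\Big[\sum_i\|\vartheta_{ik}\|^2+\|D_k\|^2+\|\bar D_k\|^2\Big]\le Cb_k/M.\tag{A5}$$
By (A4), $\langle Z_k,\widetilde GZ_k\rangle\le\gamma b_k$. Since $\widetilde G^{-1}\preceq I$, for $M$ large,
$$\mathrm E_ka_{k+1}\le a_k-2\gamma b_k+\gamma b_k+Cb_k/M\le a_k-\gamma b_k/2.$$
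Moreover, $b_k\ge a_k/\widetilde K$ by (A4), and $\widetilde G\preceq CnI$. Hence
$$\sum_k\mathrm Eb_k\le2a_1/\gamma,\qquad\mathrm E\|R_{L+1}\|^2\le Cn\,a_1e^{-\gamma L/(2\widetilde K)}.\tag{A6}$$

Finally, apply (A3) to $\widetilde{\mathcal R}$ with $Z=\sum_kZ_k$. Its two residuals are
$$A-\sum_i\widehat\theta_i\widetilde\lambda_i'-Z=R_{L+1}+\sum_k\bar D_k,\qquad\widehat\theta_i-w_iQ_iZ\widetilde\lambda_i=\sum_k\vartheta_{ik}.$$
The sums over $k$ are sums of martingale differences, so (A5) and (A6) give the result. $\square$

## Appendix B Proof of Proposition 1

Call a random $T\times q$ matrix $Y$ *negligible* if (7) holds with $Y$ in place of $\widehat UH^{-1}-U^{KS}$. Sums of negligible matrices are negligible. By Markov's inequality, $Y$ is negligible if $\mathrm E[\langle A,Y\rangle^2\mathbf 1_{\mathcal E}]=o(v(A))$ uniformly in $A$, for some events $\mathcal E$ with probability tending to one.

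***Separation of the low frequencies.*** Define $U^\circ,v^\circ,\theta^\circ$ as in (4) and Lemma 1, with $P_i^\circ$ and $P_i^\circ y_i$ in place of $P_i$ and $y_i$. Define $U^Q,v^Q,\theta^Q$ likewise from $Q_i$ and $Q_iy_i$. Since $Q_i\Pi=0$,
$$U^\circ=U^Q+\Phi XW^\circ,\qquad W^\circ=\Sigma^{-1}\Lambda(I+\Lambda'\Sigma^{-1}\Lambda)^{-1},\qquad v^Q((I-\Pi)A)\le v^\circ(A).\tag{B1}$$

If $\|\widetilde\theta_i-\theta_i\|\le\eta\|\theta_i\|$ for all $i$, the Cauchy–Schwarz inequality gives
$$\mathcal R(\widetilde\theta;A)^{1/2}\le(1+C\sqrt n\,\eta)\,\mathcal R(\theta;A)^{1/2}.$$
By Lemma 2 this applies to $\widetilde\theta_i=P_i^\circ\theta_i^*$ and to $\widetilde\theta_i=P_i\theta_i^\circ$. Uniformly in $A$, we get in turn
$$v^\circ(A)\le(1+o(1))v(A),\qquad\mathcal R((P_i\theta_i^\circ)_i;A)\le(1+o(1))v(A).\tag{B2}$$
Now $\langle A,U^\circ\rangle=\sum_i(P_i\theta_i^\circ)'y_i$. So (A1) and (A3) show that $U^\circ-U^{KS}$ is negligible. It remains to treat $\widehat UH^{-1}-U^\circ$, which depends on the data only through $X$ and $(Q_iy_i)_i$.

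***Reduction to a balanced panel.*** We show that the law of $(X,(Q_iy_i)_i)$ is within $o(1)$, in total variation, of the following *reference law*. The rows of $X$ are i.i.d. $\mathcal N(0,\Lambda\Lambda'+\Omega)$, and $(Q_iy_i)_i$ is independent of $X$ and has its true distribution.

The vector $\zeta=\operatorname{vec}(U,e_1,\dots,e_n)$ has covariance $\Gamma_T=\sum_l\Gamma(l)\otimes S_l$. Let $\bar\Gamma=\operatorname{diag}(I_q,\Omega)$, $\bar\Pi=I\otimes\Pi$, and
$$\Gamma^\circ=\bar\Gamma\otimes\Pi+(I-\bar\Pi)\Gamma_T(I-\bar\Pi)\succeq cI.$$
The matrix $D=\Gamma_T\bar\Pi-\bar\Gamma\otimes\Pi$ equals $\sum_l\Gamma(l)\otimes(S_l\Phi-\Phi)\Phi'$. By Lemma 2 and Assumption 1(b), $\|D\|\le C\sqrt n\,\eta$. Since $\Gamma_T-\Gamma^\circ=D+D'(I-\bar\Pi)$, also $\|\Gamma_T-\Gamma^\circ\|\le C\sqrt n\,\eta$.

Let $\mathcal L^\circ$ map $\zeta$ to $U$, the vectors $\Phi'e_i$, and the coordinates of each $Q_ie_i$ in an orthonormal basis of $\operatorname{col}(Q_i)$. This matrix has orthonormal rows. Let $\mathcal L$ be the same map with $\Phi'e_i$ replaced by
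$$\Phi'e_i-\Phi'(I-P_i)(U\lambda_i+e_i).$$
By Lemma 2, $\|\mathcal L-\mathcal L^\circ\|\le C\sqrt n\,\eta$. Thus $\mathcal L\Gamma_T\mathcal L'$ and $\mathcal L^\circ\Gamma^\circ\mathcal L^{\circ\prime}\succeq cI$ differ by $O(\sqrt n\,\eta)$ in Frobenius norm. The corresponding centred Gaussian laws have Kullback–Leibler divergence $O(n\eta^2)$. By Pinsker's inequality, their total variation distance tends to zero.

Now add $\Phi'U\lambda_i$ to the second group of coordinates and $Q_iU\lambda_i$ to the third. Under the first law this produces $(X,(Q_iy_i)_i)$, and under the second it produces the reference law. This proves the claim. Statements in probability about functions of these variables transfer between the two laws, so we work under the reference law for the rest of part (a).

***Pre-estimators.*** Let $M_0=ML$ and $\epsilon_n=\sqrt{\log n/M_0}+n^{-1/2}$, which tends to zero. Write $X_a=F\Lambda'+E$, where $F$ and $E$ are independent with i.i.d. rows $\mathcal N(0,I_q)$ and $\mathcal N(0,\Omega)$. Then $\|E\|_{op}=O_p(\sqrt n+\sqrt{M_0})$ and $F'F/M_0=I+O_p(M_0^{-1/2})$. With probability tending to one, the $q$-th singular value of $F\Lambda'$ is at least $c\sqrt{nM_0}$.

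By Wedin (1972), the projections on $\operatorname{col}(\widehat F)$ and $\operatorname{col}(F)$ differ by at most a constant times $\|E\|_{op}$ divided by this singular value. Hence $\|\widehat F-FO\|=O_p(\epsilon_n\sqrt{M_0})$ for some orthogonal $O$.

For the columns $E_i$ of $E$, Bernstein's inequality and a union bound show that $\|F'E_i\|/M_0$ and $|\|E_i\|^2/M_0-\sigma_i^2|$ are $O_p(\epsilon_n)$, uniformly in $i$. We have
$$\widehat\lambda_i=\widehat F'(F\lambda_i+E_i)/M_0,\qquad\widehat\sigma_i^2=\|F\lambda_i+E_i\|^2/M_0-\|\widehat\lambda_i\|^2.$$
So $\widehat\lambda_i-O'\lambda_i$ and $\widehat\sigma_i^2-\sigma_i^2$ are uniformly $O_p(\epsilon_n)$. It follows that $\|W_a\|\le Cn^{-1/2}$ with probability tending to one. Since $\widehat\Lambda'W_a=I$, we get $O'H-I=(\Lambda O-\widehat\Lambda)'W_a=O_p(\epsilon_n)$. Therefore
$$\|H'H-I\|+\max_i\|\widehat\lambda_i-H^{-1}\lambda_i\|+\max_i|\widehat\sigma_i^2-\sigma_i^2|+\sqrt n\,\|W_aH^{-1}-W^\circ\|=O_p(\epsilon_n).\tag{B3}$$
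The same holds for $X_b$, with $H_b=\Lambda'W_b$. Whenever we condition on $X_a$ or $X_b$ below, we restrict to the event that the corresponding left side of (B3) is at most $\sqrt{\epsilon_n}$.

***Estimates of the loadings.*** Given $X_a$, the matrices $\Lambda^{(j)}$ are i.i.d. Each is a least squares estimate, from $M$ observations, of the regression of $x\sim\mathcal N(0,\Lambda\Lambda'+\Omega)$ on $W_a'x$. The regressor has variance $V=H'H+W_a'\Omega W_a=H'H+O(n^{-1})$. The population coefficient is $\widetilde\Lambda=(\Lambda H+\Omega W_a)V^{-1}$. With $\Lambda^*=\Lambda(H')^{-1}$, this gives
$$\|\widetilde\Lambda-\Lambda^*\|\le Cn^{-1/2}.\tag{B4}$$

By Gaussianity the regression error is independent of the regressor. Since $\Lambda^*W_a'\Lambda=\Lambda$, its covariance satisfies
$$\widetilde\Omega\preceq\operatorname{Var}(x-\Lambda^*W_a'x)=(I-\Lambda^*W_a')\Omega(I-\Lambda^*W_a')'\preceq CI.$$
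Using the mean of the inverse Wishart distribution,
$$\mathrm E[\Lambda^{(j)}\mid X_a]=\widetilde\Lambda,\qquad\operatorname{Var}(\operatorname{vec}\Lambda^{(j)}\mid X_a)=\frac{V^{-1}\otimes\widetilde\Omega}{M-q-1}\preceq\frac CMI.\tag{B5}$$

***High frequencies.*** We check (A4) given $X_a$. By (B3) and (B4), $\gamma w_i\|\widetilde\lambda_i\|^2\le1$ for large $n$, which gives the first inequality.

For the second, both $B^{-1}$ and $\widetilde G$ are self-adjoint and act as the identity on matrices with columns in $\operatorname{col}(\Phi)$. It thus suffices to consider $\Pi Z=0$. In that case $\|(P_i-Q_i)Z\|\le\eta\|Z\|$. Then $Q_i\preceq P_i$, (3) and $n\eta^2\to0$ give
$$\langle Z,B^{-1}Z\rangle\le CK\Big(\|Z\|^2+\sum_i\|Q_iZ\lambda_i\|^2\Big).$$
Applying this to $ZH^{-1}$, and using (B3) and (B4), we obtain (A4) with $\widetilde K=CK$.

Next,
$$A(H')^{-1}-\sum_i\theta_i\widetilde\lambda_i'=\Big(A-\sum_i\theta_i\lambda_i'\Big)(H')^{-1}-\sum_i\theta_i(\widetilde\lambda_i-H^{-1}\lambda_i)'.$$
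By (B4), the last sum has squared norm at most $Cn^{-1}\sum_i\|\theta_i\|^2$. Together with (B3), this shows that, uniformly in $\theta$ and $A$,
$$\widetilde{\mathcal R}(\theta;A(H')^{-1})=(1+o(1))\,\mathcal R(\theta;A).\tag{B6}$$

The columns of $U_1$ and $U^Q$ are orthogonal to $\Phi$. So let $A_\perp=(I-\Pi)A$ and apply Lemma 4, given $X_a$, to $A_\perp(H')^{-1}$. It yields $\langle A,U_1H^{-1}\rangle=\sum_i\widehat\theta_i'Q_iy_i$, where $\widehat\theta$ is a function of $X$. Since $M\to\infty$ and $L/(K\log n)\to\infty$, the conditional mean of $\widetilde{\mathcal R}$ at $\widehat\theta$ is within a factor $1+o(1)$ of its minimum over $\theta_i\in\operatorname{col}(Q_i)$. By (B6),
$$\mathrm E[\mathcal R(\widehat\theta;A_\perp)\mid X_a]\le(1+o(1))\,v^Q(A_\perp).$$
The vectors $Q_iy_i$ are independent of $X$ and have their true law. Hence (A1), (A3), (B1) and (B2) give
$$\mathrm E[\langle A,U_1H^{-1}-U^Q\rangle^2\mid X_a]\le C\,\mathrm E[\|\widehat\theta-\theta^Q\|_*^2\mid X_a]=o(v(A)),$$
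uniformly in $A$. Thus $U_1H^{-1}-U^Q$ is negligible.

***Low frequencies.*** It remains to treat $\Phi(\widetilde FH^{-1}-XW^\circ)$. Let $D_a=W_aH^{-1}-W^\circ$. Then $\Lambda'D_a=(I+\Lambda'\Sigma^{-1}\Lambda)^{-1}=O(n^{-1})$, and $\|D_a\|=o(n^{-1/2})$ by (B3). So
$$\|D_a'(\Lambda\Lambda'+\Omega)D_a\|=o(n^{-1}).$$
The rows of $X$ outside $X_a$ are i.i.d. and independent of $D_a$. Their contribution to the functional has conditional mean zero and variance $o(\|A\|^2/n)$. By (A2) it is negligible.

For the rows in $X_a$, the error is
$$X_a(W_bH_b^{-1}-W^\circ)+X_aW_bH_b^{-1}(J-I),\qquad J=H_b(H\Lambda^{(1)\prime}W_b)^{-1}.$$
The first term is handled as above, conditioning on $X_b$. For the second, apply (B4) and (B5) given $(X_a,X_b)$ to get
$$H\Lambda^{(1)\prime}W_b-H_b=H(\Lambda^{(1)}-\Lambda^*)'W_b=O_p\big((Mn)^{-1/2}+n^{-1}\big).$$
Hence $\|J-I\|=o_p(n^{-1/2})$.

Let $A_a$ contain the rows of $\Phi'A$ that correspond to $X_a$. The second term contributes at most $\|A_a'X_aW_bH_b^{-1}\|\,\|J-I\|$. The first factor has second moment at most $C\|A\|^2$ given $X_b$, and the second does not depend on $A$. By (A2), this term is negligible too. This proves (a).

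***Parts (b) and (c).*** The upper bound in (b) follows from (a), (A1) and Lemma 1. Given $y$, the variable $\langle A,U\rangle$ is Gaussian with a mean that is linear in $y$. By (A1) and Lemma 1, its conditional variance is at least $c_1v(A)$, and it equals $v(A)$ in the exact model. Among intervals of a given length, the one centred at the mean has the largest Gaussian probability. This gives the lower bound. The first limit in (c) follows from (a).

For the second limit, apply (7) to a basis of the space $\{AO:O\in\mathbb R^{q\times q}\}$ that is orthonormal for the quadratic form $v$. This gives
$$\langle A,\widehat U-UH\rangle=\langle AH',U^{KS}-U\rangle+o_p\big(\sqrt{v(AH')}\big).$$
In the exact model $U^{KS}-U$ is independent of $y$, hence of $H$. The leading term divided by $\sqrt{v(AH')}$ is therefore exactly standard normal.

Finally, let $\widehat G$ be the operator that defines $\widehat v$. If $K=o(n)$, then $K\epsilon_n^2\to0$. So (3) and (B3) give, uniformly in $Z$,
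$$\langle ZH,\widehat G(ZH)\rangle=(1+o_p(1))\langle Z,GZ\rangle.$$
Since $\widehat v(A)=\sup_Z\langle A,Z\rangle^2/\langle Z,\widehat GZ\rangle$, we obtain $\widehat v(A)/v(AH')\to_p1$. $\square$

## Appendix C Proofs of Propositions 2, 3 and 4

***Proof of Proposition 2.*** Set $f_0=0$. Enlarge the experiment by revealing all $e_{it}$, the values $f_0,f_2,\dots,f_{2N}$, and the values $(1+\tau)f_{2j-1}$ for $j=1,\dots,N$. The original data are a function of these variables, and that function does not involve $\tau$.

Given the even values, the scaled odd values are independent $\mathcal N((1+\tau)\bar f_j,(1+\tau)^2/2)$, where $\bar f_j=(f_{2j-2}+f_{2j})/2$ and $\mathrm E\bar f_j^2\le2N$. Hence
$$\mathrm{KL}(\mathrm P_\tau\,\|\,\mathrm P_0)=\sum_{j=1}^N\Big\{\tau^2\mathrm E\bar f_j^2+\frac{(1+\tau)^2-1}2-\log(1+\tau)\Big\}\le3N^2\tau^2.$$
For $\tau=1/(10N)$, the total variation distance is below $1/8$. So every test between the two values errs with probability at least $7/16$ under one of them.

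In the enlarged experiment $d_0$ and $(1+\tau)d_1$ are observed, and therefore so is
$$\widehat\tau=\frac{(1+\tau)d_1}{d_0}\,\frac{\widehat d_0}{\widehat d_1}-1,$$
which we set to zero if undefined. With probability at least $7/8$, both $|d_j|$ exceed $\sqrt N/16$. Suppose that, in addition, some $H$ gives $\max_j|\widehat d_j/H-d_j|<c/\sqrt N$. Then both relative errors are below $16c/N$. For small $c$ this implies $|\widehat\tau-\tau|<1/(20N)$, so the test that selects the value nearest to $\widehat\tau$ is correct. Under one of the two values, the event in the proposition thus has probability at least $7/16-1/8>1/4$. $\square$

***Proof of Proposition 3.*** (a) Let $\widetilde U=\widehat UH^{-1}$. By (7) and (A1), $\|P_i(\widetilde U-U)\|^2=O_p(N_i\bar v_i)$. We have $N_i\ge N-2\to\infty$. The matrix $U'P_iU/N_i$ has mean between $cI$ and $CI$, and its entries have variance $O(N_i^{-1})$. Moreover, $\|P_ie_i\|$ and $\|U'P_ie_i\|$ are $O_p(\sqrt{N_i})$. So $\check\lambda_i=(\widetilde U'P_i\widetilde U)^{-1}\widetilde U'y_i$ satisfies
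$$\check\lambda_i-\lambda_i=(\widetilde U'P_i\widetilde U)^{-1}\widetilde U'P_i\{e_i+(U-\widetilde U)\lambda_i\}=O_p\big(N_i^{-1/2}+\bar v_i^{1/2}\big).$$
Now
$$\Delta\widehat\chi_i-\Delta\chi_i=(\widetilde U-U)\check\lambda_i+U(\check\lambda_i-\lambda_i).$$
Multiplying by $\mathbf 1_{(s,t]}'$ or by $P_i$ gives the two bounds.

(b) Let $P_+=\sum_iP_i$. By (3), for any orthogonal projection $\Pi_0$,
$$\sum_iN_i\bar v_i\le CK\operatorname{tr}\{P_+(I+P_+)^{-1}\}\le CK\big[\operatorname{rk}\Pi_0+\operatorname{tr}\{(I-\Pi_0)P_+\}\big].$$
Let $\Pi_0$ project on the vectors that are constant on consecutive cells of length $b=\lceil h/\sqrt n\rceil$. Its rank is at most $T/b+1\le CN\sqrt n$.

The normalized indicators of the gaps between consecutive records form an orthonormal basis of $\mathcal S_i$. Each gap covers at most two cells partially. Its normalized indicator is therefore at squared distance at most $2(b-1)/(ch)\le C/\sqrt n$ from $\operatorname{col}(\Pi_0)$. Since $N-1\le N_i\le CN$, the last trace is at most $CN\sqrt n$, and (b) follows. $\square$

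***Proof of Proposition 4.*** Take $h=\lceil2\log(nT)/p\rceil$ and $N=\lfloor(T+1)/h\rfloor$. Assumption 2(b) fails with probability at most $nNe^{-ph}\to0$. Lemma 3 gives $K=C\log(nT)$, so (6) holds. It remains to prove (8).

*Averaging over calendars.* Let $\bar G=\mathrm EG$, $Z=\bar G^{-1}A$ and $\nu=\langle A,Z\rangle$. We have $v(A)\ge\nu^2/\langle Z,GZ\rangle$ and $\mathrm E\langle Z,GZ\rangle=\nu$, so $\nu/v(A)=O_p(1)$. Conversely, the vectors $\theta_i=\sigma_i^{-2}P_iZ\lambda_i$ are independent, and $\mathrm E\sum_i\theta_i\lambda_i'=A-Z$. By Lemma 1,
$$\mathrm Ev(A)\le\|Z\|^2+\sum_i(\|\lambda_i\|^2+\sigma_i^2)\,\mathrm E\|\theta_i\|^2\le C\nu.$$
By Assumption 1(d), it follows that $v_{st}\asymp_p\rho:=a'(I+n\,\mathrm EP_1)^{-1}a$, where $a=\mathbf 1_{(s,t]}$.

Two dates at distance $j$ are consecutive records with probability $p^2(1-p)^{j-1}$. Writing vectors of $\mathbb R^T$ as $\Delta g$, we get
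$$\rho=\sup_g\frac{(g_t-g_s)^2}{\mathcal D(g)},\qquad\mathcal D(g)=\sum_{0\le r<r'\le T}\kappa_{r'-r}(g_{r'}-g_r)^2,\qquad\kappa_j=\mathbf 1\{j=1\}+\frac{np^2(1-p)^{j-1}}j.$$
Let $S(\omega)=\sum_{j\ge1}\kappa_j|1-e^{\mathrm ij\omega}|^2$. Summing the logarithmic series, and taking the limit if $p=1$,
$$S(\omega)=|1-e^{\mathrm i\omega}|^2+\frac{np^2}{1-p}\log\Big(1+\frac{(1-p)|1-e^{\mathrm i\omega}|^2}{p^2}\Big)\asymp\omega^2+np^2\log\Big(1+\frac{\omega^2}{p^2}\Big),$$
uniformly in $p$ and $\omega\in(0,\pi]$. In particular, $S$ varies by a bounded factor on each interval $[\omega/2,\omega]$.

*Reduction to an integral.* We claim that
$$\rho\asymp\mathcal J:=\int_0^\pi\frac{\min(1,k^2\omega^2)}{S(\omega)}\,d\omega.$$
For the lower bound, extend the sum in $\mathcal D$ to all pairs in $\mathbb Z$, for finitely supported $g$. This can only decrease the supremum, which by Parseval's identity becomes $\pi^{-1}\int_0^\pi4\sin^2(k\omega/2)S(\omega)^{-1}d\omega$. This is at least $c\mathcal J$. Indeed, the comparison is pointwise on $(0,\pi/k]$, and on each later interval of length $\pi/k$ the squared sine averages $1/2$.

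For the upper bound, extend $g$ to an even sequence of period $2T$, and let
$$\mathcal D^\circ(g)=\sum_{r=0}^{2T-1}\sum_{j\ge1}\kappa_j(g_{r+j}-g_r)^2.$$
A pair of dates in $\{0,\dots,T\}$ at distance $d$ arises here from at most four values of $r$. For each of them, $j\ge d$ runs over at most two progressions with step $2T$. The $\kappa_j$ are non-increasing, and $\kappa_{j+2T}\le\kappa_j/2$ once $pT\ge1$. Hence $\mathcal D^\circ\le16\mathcal D$. The discrete Fourier transform and the Cauchy–Schwarz inequality now give
$$\rho\le\frac CT\sum_{l=1}^T\frac{\min(1,k^2\omega_l^2)}{S(\omega_l)}\le C\mathcal J,\qquad\omega_l=\pi l/T.$$
The last step holds because the summand varies by a bounded factor on $[\omega/2,\omega]$.

*Evaluation.* Let $\omega_*=p\sqrt{n\log n}$. Within $(0,\pi]$,
$$S(\omega)\asymp\begin{cases}n\omega^2,&\omega\le p,\\np^2\log(e\omega/p),&p\le\omega\le\pi\omega_*,\\\omega^2,&\omega\ge\omega_*.\end{cases}$$
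The range $(0,p]$ contributes to $\mathcal J$ an amount of order $\min(k,k^2p)/n$. For the rest we use $\int_p^zd\omega/\log(e\omega/p)\le Cz/\log(ez/p)$ for $z\ge p$, which follows by splitting at $\sqrt{pz}$.

If $\omega_*\ge1$, the range $[p,\pi]$ contributes order $1/(np^2\log(e/p))$, the lower bound coming from $[1,\pi]$. If $\omega_*<1$, the range $[\omega_*,\pi]$ contributes order $\min(k,1/\omega_*)$. The range $[p,\omega_*]$ then contributes at most $C\min(1,k^2\omega_*^2)/\omega_*$, which is of no larger order.

Finally, $\min(k,k^2p)/n$ differs from $k/n$ only if $kp<1$. In that case $k/n\le\min(k,1/(np))$, which is bounded by the second term of (8). This proves (8). $\square$
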